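# How Large Must the Random Graphs Be? Universality and Approximation Error of the Global Alignment Graph Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

The global alignment graph kernel of Wu et al. describes a graph by its earth mover's distances to random graphs with at most $D$ nodes. It is fast because $D$ is small. We ask what a small $D$ costs in expressive power, for graphs with at most $n$ nodes embedded in $[0,1]^d$, $d\ge3$.

Although the kernel is strictly positive-definite for every $D$, no distribution of random graphs makes it universal when $D<nd/(d+1)$. We give a distribution that, for every fixed bandwidth, makes it universal if and only if $D\ge n$. For the original equal-weight sampler we place the threshold between $n$ and $n^3(2n+d)$. Below the threshold, our distribution approximates all Lipschitz functions within $O(D^{-1/d})$, independently of $n$. On large graphs every distribution has error $\Omega(1/D)$, and $\Omega((D\log D)^{-1/d})$ if edges carry weights.

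## 1 Introduction

Wu et al. [1] represent a graph by its node embeddings, weighted by degree. Their random graph embedding (RGE) lists exponentials of the earth mover's distance (EMD) from this weighted set to $R$ random graphs, and a linear classifier is trained on the result. They prove that the inner products converge to a positive-definite kernel as $R$ grows. They also report a cost of $O(D^2n\log n)$ per feature, which is quasi-linear in the graph size $n$ when the size $D$ of the random graphs is constant.

This analysis does not say which functions the limiting kernel can learn. One might expect $D$ to be irrelevant, because one-node random graphs already fit any labels on any finite set of distinct inputs (Lemma 2). We show that $D$ is a resource that no increase in $R$ can replace.

Our contributions are the following.

- We find an exact threshold for universality. With one continuous parameter in the node weights of the random graphs, the kernel is universal if and only if $D\ge n$. No distribution lowers this threshold by more than a factor $1+1/d$ (Theorem 1).
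- We show that the original sampler is not universal for $D<n$, and is universal once $D$ exceeds a polynomial in $n$ (Theorem 2).
- We prove that suitably weighted $D$-node random graphs express all interactions among $D-1$ nodes of the input, up to a fixed positive factor. This gives approximation error $O(D^{-1/d})$ for inputs of any size (Theorem 3).
- We prove lower bounds on the error that hold for every distribution, bandwidth and number of features (Theorem 4).

## 2 Related Work

We first review learning with transport distances and then the sources of our tools.

### 2.1 Kernels from Transport Distances

RGE and the Word Mover's Embedding [3] are instances of the D2KE framework [2]. The analysis in [2] bounds the estimation and random feature errors, and assumes that the approximation error is small. That remaining term is our subject.

The closest result is due to Chen et al. [4]. They prove universality on $n$-point clouds for sums of sigmoids of squared Wasserstein distances, using $n$-point prototypes and free biases. The biases supply every threshold of each distance. In RGE each distance enters through one fixed exponential, so a bias only rescales the feature. Smaller prototypes and rates are not covered by their theorem.

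Alattar, Che and Lenze [5] show, for $1<q<\infty$, that $W_q$-distances to two-point measures determine a finitely supported measure. Our formula (2) is their two-point computation with more points. Universality asks for more, namely that the features determine a signed measure *on the space of inputs*.

By Christmann and Steinwart [6], a Gaussian kernel on top of a continuous injective Hilbert embedding of a compact metric space is universal. Our negative results therefore concern the kernel of [1] itself, that is, linear models on RGE.

### 2.2 Obstructions to Universality

Differential equations shared by all members of a family of functions appear in John's work on line integrals [7] and in the theory of ridge functions [8]. Pacini et al. [9] use them to distinguish separation from universality in equivariant networks. Lemma 3 is an elementary form of the dimension count of Bernstein [10], used for elimination as by Zeilberger [11]. We claim no novelty for that method. Counting sign patterns to bound approximation errors goes back to Warren [12].

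## 3 Graphs as Bags of Vectors

This section fixes the input spaces, the distributions of random graphs and the notion of error. Throughout, $d\ge3$, $n\ge2$, $Q=[0,1]^d$, and the bandwidth $\gamma>0$ is arbitrary but fixed.

### 3.1 Inputs and Random Graphs

A *bag* is a finitely supported probability measure on $Q$. We write $W$ for the EMD with Euclidean ground distance.

Let $\mathcal X_n$ be the set of bags $\sum_i t_i\delta_{u_i}$, where $u_i\in Q$ and $t$ is the normalized degree sequence of a simple graph with at most $n$ nodes and at least one edge. Any node embedding method is thus allowed; Remark 1 treats Laplacian eigenvectors specifically. Let $\mathcal Y_n\supset\mathcal X_n$ be the set of all bags with at most $n$ atoms, which models graphs with weighted edges and loops. Both spaces are compact. We do not use node labels.

The atoms of bags in $\mathcal X_n$ have masses in a finite set $\mathcal M\subset[n^{-2},1]$. For $m\in\mathcal M^K$, let $A_m(\mu)$ be the set of tuples $(x_1,\dots,x_K)$ of distinct atoms of $\mu$ with $\mu\{x_j\}=m_j$ for all $j$.

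A distribution $p$ on $\mathcal Y_D$ defines the kernel of [1]:

$$
k(\mu,\mu')=\int\phi_\omega(\mu)\phi_\omega(\mu')\,dp(\omega),\qquad \phi_\omega(\mu)=e^{-\gamma W(\mu,\omega)}. \tag{1}
$$

We abbreviate $\phi_{\delta_a}$ to $\phi_a$. We say that $p$ has *$\kappa$ weight parameters* if its weight vectors, padded with zeros to length $D$, lie in a finite union of simplices of dimension at most $\kappa$. Every $p$ has $D-1$ weight parameters. We single out two distributions.

- The distribution $p_{\rm RF}$ draws a size uniformly from $\{1,\dots,D\}$ and then independent uniform nodes in $Q$, with equal weights. This is RGE(RF), where we read the unspecified weights in [1] as equal. Here $\kappa=0$.
- The distribution $p_\star$ draws uniformly a pair $(K,\sigma)$ with $0\le K<D$, $\sigma\in\mathcal M^K$ and $\sum_j\sigma_j\le1$. It then draws independent uniform $a,z_1,\dots,z_K\in Q$ and $\theta\in[0,1]$, and returns
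$$\omega_\theta=\Big(1-\theta\sum_j\sigma_j\Big)\delta_a+\theta\sum_j\sigma_j\delta_{z_j}.$$
Here $\kappa=1$.

Call $p$ *rich* if its support contains that of $p_\star$. For example, $D$ uniform nodes with a uniformly random weight vector give a rich distribution.

### 3.2 Universality and Approximation Error

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$ on a compact set $\mathcal X$ of bags. The kernel is *universal* if $\mathcal H$ is dense in $C(\mathcal X)$. Define

$$
\operatorname{Err}(\mathcal X)=\sup_F\ \inf_{f\in\mathcal H}\ \sup_{\mu\in\mathcal X}|F(\mu)-f(\mu)|,
$$

where $F$ ranges over the 1-Lipschitz functions with $|F|\le1$. Any such function on a set of bags extends to all bags with the same bounds.

A finite signed measure $\Lambda$ on $\mathcal X$ is an *annihilator* if $\int\phi_\omega\,d\Lambda=0$ for all $\omega\in\operatorname{supp}p$. The next fact is standard [13].

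**Lemma 1.** *A continuous function lies in the uniform closure of $\mathcal H$ if and only if every annihilator integrates it to zero.*

*Proof.* By Fubini's theorem, annihilators vanish on $\mathcal H$. Conversely, if $\Lambda$ vanishes on $\mathcal H$, then $\int(\int\phi_\omega\,d\Lambda)^2dp=\iint k\,d\Lambda\,d\Lambda=0$. Continuity in $\omega$ makes $\Lambda$ an annihilator. Now apply the Hahn–Banach theorem. ∎

This closure is therefore the closed span of the features. Almost surely, it consists of exactly the functions that linear models on RGE can approximate as $R\to\infty$.

## 4 Universality of the Global Alignment Graph Kernel

We first state what random graphs of a given size can and cannot detect, and then derive the thresholds. The lemmas and propositions of this section are proved in Appendix A.

### 4.1 What Small Random Graphs Detect

**Lemma 2.** *The functions $a\mapsto\phi_a(\mu)$ on $Q$, for distinct bags $\mu$, are linearly independent. Hence $k$ is strictly positive-definite for every $D\ge1$ if $p=p_{\rm RF}$ or $p$ is rich.*

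To see more, we treat one node $a$ of a random graph as a hub and the others as probes. If $\omega=(1-\sum_js_j)\delta_a+\sum_js_j\delta_{z_j}$, then

$$
W(\mu,\omega)=W(\mu,\delta_a)-\sum_js_j|z_j-a|+\min\sum_j\int c_j\,d\mu_j, \tag{2}
$$

where $c_j(x)=|x-z_j|+|z_j-a|-|x-a|\ge0$. The minimum is over nonnegative measures $\mu_j$ of mass $s_j$ with $\sum_j\mu_j\le\mu$. Here $\mu_j$ is the mass sent to $z_j$, and the rest goes to $a$.

For $z_j\ne a$, the cost $c_j$ vanishes exactly on the ray from $z_j$ pointing away from $a$. Each probe can thus test whether one ray carries enough mass. Varying $\theta$ isolates the event that all these tests succeed, which leads to our main tool.

**Proposition 1.** *Let $p$ be rich and let $\Lambda$ be an annihilator on $\mathcal X_n$. For all $0\le K<D$, $m\in\mathcal M^K$, $a\in Q$ and bounded Borel $g$,*

$$
\int\phi_a(\mu)\sum_{x\in A_m(\mu)}g(x)\,d\Lambda(\mu)=0.
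$$

In the other direction, a semialgebraic family with too few parameters always misses some signed density.

**Lemma 3.** *Let $B\subset\mathbb R^N$ be an open ball, and let $Y\subset\mathbb R^m$ be a semialgebraic set equal to the closure of its interior. Let $f_1,\dots,f_I:B\times Y\to\mathbb R$ be continuous and semialgebraic. If $N>m+1$, there is a nonzero $\lambda\in C_c^\infty(B)$ such that*

$$
\int\lambda(x)\,g(f_i(x,y))\,dx=0
$$

*for all $i$, all $y\in Y$ and all continuous $g$.*

### 4.2 The Threshold

**Theorem 1.**

*(a) If $p$ is rich and $D\ge n$, then $k$ is universal on $\mathcal X_n$.*

*(b) Suppose that $p$ has $\kappa$ weight parameters and $nd>Dd+\kappa+1$. Then there are mutually singular probability measures $P_+,P_-$ on $\mathcal X_n$ under which $W(\cdot,\omega)$ has the same law, for every $\omega\in\operatorname{supp}p$.*

*In particular, the kernel of $p_\star$ is universal on $\mathcal X_n$ if and only if $D\ge n$. No distribution gives a universal kernel when $D<nd/(d+1)$.*

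*Proof.* (a) Suppose that $\Lambda\ne0$ is an annihilator. Let $N\le n$ be the largest integer such that $|\Lambda|$ charges the bags with exactly $N$ atoms. For $m\in\mathcal M^N$ with $\sum_jm_j=1$, define a signed measure $\nu_m$ on $Q^N$ by

$$
\int g\,d\nu_m=\int\sum_{x\in A_m(\mu)}g(x)\,d\Lambda(\mu). \tag{3}
$$

The images of the $\nu_m$ under $x\mapsto\sum_jm_j\delta_{x_j}$ add up to $N!$ times the restriction of $\Lambda$ to $N$-atom bags. So some $\nu_m$ is nonzero.

Apply Proposition 1 to $(m_1,\dots,m_{N-1})$, which is allowed because $N-1<D$. If a bag with at most $N$ atoms has $N-1$ distinct atoms of these masses, then it has exactly one more atom, of mass $m_N$. Absorbing the first $N-1$ factors of $\phi_a=\prod_je^{-\gamma m_j|x_j-a|}$ into $g$ gives

$$
\int g(x_1,\dots,x_{N-1})\,e^{-\gamma m_N|x_N-a|}\,d\nu_m(x)=0
$$

for every bounded Borel $g$ and every $a\in Q$.

The last marginal $\nu'$ of $g\nu_m$ therefore satisfies $\iint e^{-\gamma m_N|x-a|}\,d\nu'(x)\,d\nu'(a)=0$. The Laplace kernel has a strictly positive Fourier transform, so $\nu'=0$. Since $g$ is arbitrary, $\nu_m=0$, a contradiction. Lemma 1 now gives universality.

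(b) Choose an open ball $B\subset Q^n$ on which $x\mapsto\frac1n\sum_i\delta_{x_i}$ is injective. These bags lie in $\mathcal X_n$, since complete graphs have equal degrees. The support of $p$ is covered by finitely many families, each parametrized by the product of $Q^D$ and a $\kappa$-simplex. On each family $W$ is continuous and, by the Tarski–Seidenberg theorem, semialgebraic.

Lemma 3 gives $\lambda\ne0$, and the choice $g=1$ shows that $\int\lambda=0$. Let $P_\pm$ be the images of the normalized positive and negative parts of $\lambda$.

Finally, $P_+-P_-$ is a nonzero annihilator. The last assertions follow by taking $\kappa=1$, with $d\ge3$, and $\kappa=D-1$. ∎

Part (b) has a direct meaning for classification. The balanced problem with classes $P_\pm$ has zero Bayes error, yet every affine function $f$ of the RGE features has the same mean in both classes. For any convex loss $\ell$, Jensen's inequality gives

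$$
\tfrac12\mathbb E_+\ell(f)+\tfrac12\mathbb E_-\ell(-f)\ge\ell(0).
$$

So the zero function minimizes the population hinge loss, for every $R$ and every $\gamma$.

**Remark 1.** The obstruction also occurs for the spectral embeddings of [1], on graphs with weighted edges and loops. Let $n>d$, and let $v_1,\dots,v_d\in\mathbb R^n$ be orthonormal with no zero entries. Assume that the entries of $v_1$ are positive and distinct. For small $\theta_2>\dots>\theta_d>0$, put

$$
S=v_1v_1^\top+\sum_{j\ge2}\theta_jv_jv_j^\top .
$$

The adjacency matrix $\operatorname{diag}(v_1)S\operatorname{diag}(v_1)$ has positive entries, degrees $v_{1i}^2$ and normalized Laplacian $I-S$. Its lowest $d$ eigenvectors are the $v_j$, and the resulting bag determines them locally, even after absolute values are taken. Apply Lemma 3 in a semialgebraic chart of the manifold of orthonormal frames. This gives $P_\pm$ on such graphs whenever $nd-d(d+1)/2>Dd+\kappa+1$.

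### 4.3 Random Graphs with Equal Weights

The sampler $p_{\rm RF}$ has no parameter $\theta$ to vary. We can still locate atoms by taking finite differences in the positions of many probes.

**Proposition 2.** *Let $p=p_{\rm RF}$ with $D\ge n^3(2n+d)$, and let $\Lambda$ be an annihilator on $\mathcal X_n$. For all $1\le N\le n$, $a\in Q$ and bounded Borel $g$,*

$$
\int\phi_a(\mu)\sum_{x\in(\operatorname{supp}\mu)^N}g(x)\,d\Lambda(\mu)=0.
$$

**Theorem 2.** *The kernel of $p_{\rm RF}$ is not universal on $\mathcal X_n$ if $D<n$. It is universal if $D\ge n^3(2n+d)$.*

*Proof.* The first claim is Theorem 1(b) with $\kappa=0$.

For the second, suppose that $\Lambda\neq0$ is an annihilator, and define $N$ and $\nu_m$ as in (3). Write $\nu_m=f_m\nu$ with $\nu=\sum_m|\nu_m|$. Apply Proposition 2 to functions $g$ that vanish on tuples with a repeated entry. For each $a$ we obtain

$$
\sum_mf_m(x)\,\phi_a\Big(\sum_jm_j\delta_{x_j}\Big)=0\qquad\text{for $\nu$-almost every }x.
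$$

Using a countable dense set of $a$ and continuity, we can choose the exceptional set independently of $a$. Lemma 2 then gives $f_m=0$ almost everywhere for every $m$, a contradiction. ∎

## 5 Approximation Error Below the Threshold

Exact universality requires $D$ to grow with $n$. A fixed accuracy does not.

**Theorem 3.** *If $p$ is rich and $D\ge2$, then for every $n$,*

$$
\operatorname{Err}(\mathcal X_n)\le C_dD^{-1/d}+\gamma\sqrt{d/D},
$$

*where $C_d$ depends only on $d$.*

*Proof.* We use an analogue of the Bernstein polynomial. Let $K=D-1$, let $a$ be the center of $Q$, and let $\hat\mu$ be the empirical measure of $K$ independent samples from $\mu$. Given $F$, define

$$
f(\mu)=\phi_a(\mu)\,\mathbb E\frac{F(\hat\mu)}{\phi_a(\hat\mu)}=\mathbb E\big[F(\hat\mu)e^{\gamma Z}\big],\qquad Z=\int|x-a|\,d(\hat\mu-\mu)(x).
$$

The first expectation has the form $\int h\,d\mu^{\otimes K}$ with $h$ continuous. Group its terms according to which samples coincide and to the masses of the sampled atoms. This writes $f$ as a finite sum of functions covered by Proposition 1. By Lemma 1, $f$ lies in the closure of $\mathcal H$. Moreover,

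$$
|f(\mu)-F(\mu)|\le\mathbb EW(\hat\mu,\mu)+\mathbb E|e^{\gamma Z}-1|.
$$

For $d\ge3$, the first term is $O_d(K^{-1/d})$, uniformly over probability measures on $Q$ [14, Theorem 1].

For the second term, note that $\mathbb Ee^{\gamma Z}\ge1$ and $0\le|x-a|\le\sqrt d/2$. Hoeffding's lemma gives

$$
\mathbb E(e^{\gamma Z}-1)^2\le\mathbb Ee^{2\gamma Z}-1\le e^{\gamma^2d/(8K)}-1.
$$

If $\gamma^2d\le8K$, this is at most $\gamma^2d/(4K)\le\gamma^2d/D$. Otherwise the claimed bound exceeds 1 and $f=0$ suffices. ∎

The error cannot decay faster than polynomially, whatever distribution is used. The proof is in Appendix B.

**Theorem 4.** *Let $D\ge2$. For every distribution $p$ on $\mathcal Y_D$ and every $\gamma>0$:*

*(a) $\operatorname{Err}(\mathcal X_n)\ge c/D$ whenever $n\ge480D$.*

*(b) $\operatorname{Err}(\mathcal Y_n)\ge c_d(D\log D)^{-1/d}$ whenever $n\ge C'_dD\log D$.*

*Here $c>0$ is absolute, and $c_d,C'_d>0$ depend only on $d$.*

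## 6 Conclusion and Future Work

The size of the random graphs controls what the global alignment kernel can express. Universality needs random graphs about as large as the inputs, and size $n$ suffices. On unweighted graphs of any size, accuracy $\epsilon$ needs only $D=O_{d,\gamma}(\epsilon^{-d})$.

Three questions remain open: i) for equal weights, our bounds on the threshold differ by a polynomial factor; ii) the exact rate is undetermined, because the lower bound with exponent $1/d$ holds on $\mathcal Y_n$ while the upper bound is proved only on $\mathcal X_n$; iii) our positive results do not bound the Hilbert norm of the approximant or the number $R$ of features it needs.

## Appendix A: Proofs of the Lemmas and Propositions

### A.1 Proof of Lemma 2

Take finitely many distinct bags, with atoms among $x_1,\dots,x_N$. Choose a line through the interior of $Q$ that misses the $x_i$ and on which they have distinct projections. With $\zeta$ the coordinate on this line, the distance to $x_i$ is $r_i=\sqrt{(\zeta-\alpha_i)^2+\beta_i^2}$.

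The $r_i$ have distinct complex branch points. So the algebraic functions $h_\mu=-\gamma\sum_i\mu\{x_i\}r_i$ have nonconstant pairwise differences.

Suppose that $\sum_\mu b_\mu e^{h_\mu}=0$ is a shortest nontrivial relation whose coefficients are algebraic functions. It has at least two terms. Divide by one term and differentiate. By minimality, the ratio of any two terms is constant, so $e^{h_\mu-h_{\mu'}}$ is algebraic for some $\mu\ne\mu'$. This is impossible: a nonconstant algebraic function has a pole on its compact Riemann surface, and its exponential has an essential singularity there.

Strict positive-definiteness follows because $\operatorname{supp}p$ contains every $\delta_a$. ∎

### A.2 Proof of Lemma 3

Put $\eta=(y,r)\in\mathbb R^{m+1}$ and $S_i=\{(x,y,r)\in B\times Y\times\mathbb R:f_i(x,y)\le r\}$. The boundary of a semialgebraic set lies in a proper algebraic set. So some nonzero polynomial $P(x,\eta)\ge0$ vanishes on every $\partial S_i$.

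On $\{P>0\}$ and for $|\alpha|\le\ell$, we have

$$
\partial_x^\alpha P^s=q_\alpha(x,\eta,s)\,P^{s-\ell},
$$

where $q_\alpha$ is a polynomial of degree at most $\ell\deg P$ in $\eta$. There are $\binom{\ell+N}{N}$ indices $\alpha$, while the $q_\alpha$ lie in a space of dimension $O(\ell^{m+1})$ over the field $\mathbb R(x,s)$.

For large $\ell$ there are thus polynomials $b_\alpha(x,s)$, not all zero, with $\sum_\alpha b_\alpha q_\alpha=0$. After dividing by a power of $s$, we may assume that not all $b_\alpha(x,0)$ vanish. For $\chi\in C_c^\infty(B)$ put

$$
\lambda_s=\sum_\alpha(-\partial_x)^\alpha\big(b_\alpha(\cdot,s)\chi\big).
$$

The adjoint of a nonzero differential operator is nonzero, so we can choose $\chi$ with $\lambda_0\ne0$.

For $s>\ell+1$, the function $\mathbf 1_{S_i}P^s$ is $C^\ell$, because the indicator is locally constant on $\{P>0\}$. It is killed by $\sum_\alpha b_\alpha\partial_x^\alpha$. Integration by parts gives

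$$
\int\lambda_s\,\mathbf 1_{S_i}P^s\,dx=0.
$$

The left side is analytic in $\operatorname{Re}s>0$, so it vanishes there. Letting $s\downarrow0$ gives $\int\lambda_0\mathbf 1\{f_i(x,y)\le r\}\,dx=0$ whenever $P(\cdot,y,r)\not\equiv0$. This covers almost every $(y,r)$.

Hence $f_i(\cdot,y)$ pushes $\lambda_0\,dx$ forward to the zero measure for almost every $y\in Y$, and by continuity for every $y\in Y$. ∎

### A.3 Proof of Proposition 1

Call $\mu$ *regular at $a$* if $a$ is not an atom and no line through $a$ contains two atoms. Each $\mu$ is regular at almost every $a$. By Fubini's theorem, for almost every interior point $a$, $|\Lambda|$-almost every $\mu$ is regular at $a$. The claimed identity is continuous in $a$, so we fix such a point.

The case $K=0$ is immediate. Let $K\ge1$, and for $\sigma\in\mathcal M^K$ put $A_{\ge\sigma}=\bigcup_{m\ge\sigma}A_m$, with the coordinatewise order. By downward induction over the finite set $\mathcal M^K$, it suffices to prove the identity with $A_{\ge\sigma}$ in place of $A_m$. This set is empty unless $\sum_j\sigma_j\le1$, which we now assume.

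**Step 1: isolating a small transport cost.** Let $C(\theta)$ be the minimum in (2) for $\omega_\theta$. It is convex and nonnegative, with $C(0)=0$. We claim that it is affine on an interval $[\theta_0,1]$, with $\theta_0<1$ independent of $\mu$ and $z$.

The vertices of a transportation polytope are the nonnegative flows supported in spanning trees. Given a degree sequence and a tree, the marginals determine a signed flow whose entries are affine in $\theta$ and independent of all positions. There are finitely many such entries, so all have constant sign on some interval $(\theta_0,1)$. There $C$ is the minimum of a fixed family of affine functions. It is thus concave as well as convex, which proves the claim.

Let $\beta=\beta(\mu,z)$ be the slope on this interval. It is continuous in $(\mu,z)$, and convexity gives

$$
\beta\ge C(1)\ge\sum_j\sigma_j\min_{x\in\operatorname{supp}\mu}c_j(x). \tag{4}
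$$

By (2), we have $\int\phi_ae^{-\gamma C(1)}e^{\gamma(1-\theta)\beta}\,d\Lambda=0$ for $\theta_0\le\theta\le1$. The image of $\phi_ae^{-\gamma C(1)}\Lambda$ under $\beta$ has compact support, and its Laplace transform vanishes on an interval. So this image is zero, and

$$
\int\phi_a\,e^{-\gamma C(1)}\mathbf 1\{\beta\le\epsilon\}\,d\Lambda=0\qquad(\epsilon>0,\ z\in Q^K). \tag{5}
$$

**Step 2: averaging over directions.** Fix radii $\rho_j>0$ and write $z_j=a+\rho_jv_j$. Let $O\subset(S^{d-1})^K$ be the open set where the $v_j$ are distinct and all $z_j$ are interior to $Q$. Put $\alpha=(d-1)/2$, and for $\chi\in C_c(O)$ define

$$
I_\epsilon(\mu)=\epsilon^{-K\alpha}\int\chi(v)\,e^{-\gamma C(1)}\mathbf 1\{\beta\le\epsilon\}\,dv.
$$

For $x=a+ru$ with $r>0$ and $|u|=1$, the law of cosines gives

$$
c_j(x)\big(c_j(x)+2(r-\rho_j)\big)=r\rho_j|u-v_j|^2. \tag{6}
$$

In particular, $c_j(x)\le\rho_j$ implies $|u-v_j|^2\le2c_j(x)/\rho_j$. By (4), the event $\beta\le\epsilon$ therefore confines each $v_j$ to at most $n$ caps of radius $O(\sqrt\epsilon)$. So $I_\epsilon$ is bounded, uniformly in regular $\mu$ and small $\epsilon$.

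Now fix a regular $\mu$ and let $\epsilon$ be small in terms of $\mu$, $\rho$ and $\chi$. Suppose that $v\in\operatorname{supp}\chi$ and that atoms $x_j=a+r_ju_j$ satisfy

$$
\sum_j\sigma_jc_j(x_j)\le\epsilon. \tag{7}
$$

The $x_j$ are distinct, because the $v_j$ are uniformly separated on $\operatorname{supp}\chi$. By regularity, every atom $x\ne x_j$ has $c_j(x)\ge\eta$, for some $\eta>0$ independent of $\epsilon$ and $v$. Thus the tuple is unique, and there are two cases.

- If $\mu\{x_j\}<\sigma_j$ for some $j$, then $\beta\ge C(1)\ge\eta(\sigma_j-\mu\{x_j\})>\epsilon$.
- Otherwise every probe draws all its mass from its cheapest atom. Then $C(\theta)=\theta\sum_j\sigma_jc_j(x_j)$, and $\beta\le\epsilon$.

Together with (4), this shows that on $\operatorname{supp}\chi$ the event $\beta\le\epsilon$ is the disjoint union of the sets (7), over $x\in A_{\ge\sigma}(\mu)$.

We next compute the size of each such set. If some $r_j<\rho_j$, then $c_j(x_j)\ge2(\rho_j-r_j)$, and the set is eventually empty. If some $r_j=\rho_j$, then (6) gives $|u_j-v_j|=O(\epsilon)$, and the set has measure $o(\epsilon^{K\alpha})$. If all $r_j>\rho_j$, then (6) gives

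$$
c_j(x_j)=(1+o(1))\,\frac{|u_j-v_j|^2}{2(\rho_j^{-1}-r_j^{-1})},
$$

and the set is asymptotically an ellipsoid centered at $u$. Since $0\le C(1)\le\epsilon$ on the event, we obtain

$$
\lim_{\epsilon\downarrow0}I_\epsilon(\mu)=c_\sigma\sum_{x\in A_{\ge\sigma}(\mu)}\chi(u)\prod_j(\rho_j^{-1}-r_j^{-1})_+^\alpha, \tag{8}
$$

where $c_\sigma>0$ depends only on $\sigma$ and $d$.

**Step 3: inverting in the radii.** Define a finite signed measure $\nu$ by $\int g\,d\nu=\int\phi_a\sum_{x\in A_{\ge\sigma}}g(x)\,d\Lambda$. By (5), (8) and dominated convergence,

$$
\int\chi(u)\prod_j(b_j-r_j^{-1})_+^\alpha\,d\nu=0,\qquad b_j=\rho_j^{-1}. \tag{9}
$$

For $|\nu|$-almost every tuple the $u_j$ are distinct. If the product is nonzero, each $a+\rho_ju_j$ lies strictly between $a$ and $x_j$, so $u\in O$. Bounded pointwise approximation thus extends (9) to every continuous $\chi$ on $(S^{d-1})^K$, for every $b\in(0,\infty)^K$.

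Multiply (9) by $e^{-\langle\zeta,b\rangle}$ and integrate over $b$. After removing a positive factor, we get

$$
\int\chi(u)\exp\Big(-\sum_j\zeta_j/r_j\Big)\,d\nu=0\qquad(\zeta\in(0,\infty)^K).
$$

Uniqueness of the Laplace transform gives $\nu=0$. ∎

### A.4 Proof of Proposition 2

We need a fact about lower envelopes, which is used again in Appendix B.

**Lemma 4.** *Suppose that $N$ points lie off a line and have pairwise different distance functions $r_1,\dots,r_N$ on it. Then each $r_i-r_j$, $i\ne j$, takes every value at most twice. For any constants $\psi_j$, the lower envelope of the functions $r_j-\psi_j$ has at most $2N-2$ breakpoints.*

*Proof.* The equation $r_i-r_j=c$ implies $r_i^2-r_j^2-c^2=2cr_j$. The left side is affine, and it is not identically zero if $c=0$. Since $r_j$ is strictly convex, there are at most two solutions. The lower envelope of $N$ continuous functions that pairwise meet at most twice has at most $2N-1$ pieces, by the Davenport–Schinzel bound [15, Chapter 7]. ∎

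Fix $a$ as in Section A.3. Put $L=2n+d$, $\lambda=\gamma/D$, and

$$
\Psi_\mu(z)=\max_{x\in\operatorname{supp}\mu}e^{-\lambda(|x-z|-|x-a|)}.
$$

For $K\le nL$, place $D-K$ nodes of the random graph at $a$ and the others at $z_1,\dots,z_K$. The probes have total mass $K/D\le n^{-2}$, so they can all draw from their cheapest atoms. By (2),

$$
\int\phi_a(\mu)\prod_{j=1}^K\Psi_\mu(z_j)\,d\Lambda(\mu)=0. \tag{10}
$$

Let $e$ be the first coordinate vector and $Q_\delta=\{z\in Q:z+2L\delta e\in Q\}$. For continuous $g$ on $Q$, define

$$
\Delta_l(z)=\Psi_\mu(z+2l\delta e)-2\Psi_\mu(z+(2l-1)\delta e)+\Psi_\mu(z+(2l-2)\delta e),
$$

$$
B_\delta g(\mu)=\delta^{-L-d}\int_{Q_\delta}g(z)\prod_{l=1}^L\Delta_l(z)\,dz.
$$

**A uniform bound.** The constants here are independent of $\mu$ and $\delta$. Since $\Psi_\mu$ is Lipschitz, $\Delta_l=O(\delta)$.

For almost every $z$, Lemma 4 applies to the atoms and the line $z+\mathbb Re$. The $L$ differences use intervals with disjoint interiors. On at least $L-(2n-2)\ge d+1$ of them, a single atom attains the maximum throughout.

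Let $\varrho=\operatorname{dist}(z,\operatorname{supp}\mu)$. If $\varrho\ge4L\delta$, a second derivative bound gives $\Delta_l=O(\delta^2/\varrho)$ on each of these intervals. Hence

$$
\prod_l|\Delta_l(z)|=O\big(\delta^L\min(1,\delta/\varrho)^{d+1}\big). \tag{11}
$$

There are at most $n$ atoms, so integration shows that $B_\delta g$ is uniformly bounded.

**The limit.** Let $\mu$ be regular at $a$. By the strict triangle inequality, $\Psi_\mu(z)=e^{\lambda|x-a|}e^{-\lambda|x-z|}$ in a neighborhood of each atom $x$. By (11), the complement of these neighborhoods contributes $O(\delta)$ to $B_\delta g(\mu)$.

Near $x$, substitute $z=x+\delta y$. Then $\Delta_l/\delta\to-\lambda e^{\lambda|x-a|}\Gamma_l(y)$, where

$$
\Gamma_l(y)=|y+2le|-2|y+(2l-1)e|+|y+(2l-2)e|.
$$

This function is positive off the axis $\mathbb Re$. The domains $(Q_\delta-x)/\delta$ converge pointwise to a set $Q_x$ with nonempty interior, which depends only on the faces of $Q$ containing $x$. Dominated convergence, using (11), gives

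$$
B_\delta g(\mu)\to\sum_{x\in\operatorname{supp}\mu}w(x)g(x),\qquad w(x)=(-\lambda)^Le^{L\lambda|x-a|}\int_{Q_x}\prod_l\Gamma_l(y)\,dy.
$$

The function $w$ is independent of $\mu$, and $|w|$ is bounded above and away from zero.

For $N\le n$, equation (10) gives $\int\phi_a\prod_{i=1}^NB_\delta g_i\,d\Lambda=0$ for all continuous $g_i$. Letting $\delta\downarrow0$ shows that the signed measure

$$
\int\phi_a(\mu)\Big(\sum_{x\in\operatorname{supp}\mu}w(x)\delta_x\Big)^{\otimes N}d\Lambda(\mu)
$$

is zero. Divide by $\prod_iw(x_i)$, and extend to all $a\in Q$ by continuity. ∎

## Appendix B: Proof of Theorem 4

### B.1 Two Preliminaries

Write $\|y\|=\frac1M\sum_i|y_i|$ on $\mathbb R^M$.

**Lemma 5.** *Let $\mathcal C\subset\mathbb R^M$ be finite and $2\delta$-separated. Let $P_b$, $b\in\mathcal C$, be probability measures on a subset of $\mathcal X$. Let $H$ be an $L$-Lipschitz map from this subset to $\mathbb R^M$, with $L\ge\delta$ and $\int\|H-b\|\,dP_b\le\delta/2$ for all $b$. If $\sum_ba_bP_b$ is an annihilator for some real $a_b$, not all zero, then $\operatorname{Err}(\mathcal X)\ge\delta/(2L)$.*

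*Proof.* Normalize so that $\sum_b|a_b|=1$. Extend $b\mapsto\delta\operatorname{sgn}a_b$ to a 1-Lipschitz function $F_0$ with $|F_0|\le\delta$. Then $F=L^{-1}F_0\circ H$ is admissible, and its integral against the annihilator is at least $\delta/(2L)$. The annihilator vanishes on $\mathcal H$ and has total variation at most 1. ∎

We also need the structure of optimal plans. Consider $\mu=\sum_it_i\delta_{x_i}$ and $\omega=\sum_{j=1}^Ds_j\delta_{w_j}$, with positive weights. Call the pair *generic* if both of the following hold:

- no proper nonempty partial sum of the $s_j$ is a partial sum of the $t_i$;
- no cycle in the complete bipartite graph between the $x_i$ and the $w_j$ has alternating cost zero.

The first condition makes the support of every plan connected. The second makes the tight edges of an optimal dual solution acyclic. So the optimal plan is unique and its support is a spanning tree.

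Counting edges shows that the set $J$ of indices $i$ with more than one neighbor has size at most $D-1$. Deleting the other $x_i$ leaves a tree, which we call the *skeleton*.

A candidate skeleton $T$ and the positions $x_J$ determine potentials $\psi_j$, with $\psi_1=0$, by requiring $|x_i-w_j|-\psi_j$ to agree over the neighbors $j$ of each $i\in J$. Let $j(x)$ be the least index minimizing $|x-w_j|-\psi_j$, and send each $x_i$ with $i\notin J$ to $w_{j(x_i)}$. By linear programming duality, $T$ is the skeleton exactly when its edges attain these minima and the flow on $T$ that completes the marginals is positive. Therefore, for generic pairs,

$$
\phi_\omega(\mu)=\sum_TG_T\cdot\exp\Big(-\gamma\sum_{i\notin J}t_i|x_i-w_{j(x_i)}|\Big). \tag{12}
$$

For fixed $\omega$, each $G_T$ is a bounded Borel function of $x_J$, $t_J$ and the $D$ totals $\sum_{i\notin J,\,j(x_i)=j}t_i$.

### B.2 Unweighted Graphs

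Apply Lemma 3, with $N=4$ and $m=2$, to the function

$$
\sum_{l=1}^4\sqrt{(\xi_l-y_1)^2+y_2^2}
$$

on a ball inside $\{0<\xi_1<\dots<\xi_4<1\}$. We obtain mutually singular probability densities $\pi_\pm$ under which this sum has the same law, for every $y\in\mathbb R^2$. Fix a Lipschitz function $h$ with $\int|h\mp1|\,\pi_\pm\le1/8$. These choices do not depend on any parameter of the theorem.

Let $M=120D$. For $b\in\{\pm1\}^M$, draw independent blocks $\xi^i\sim\pi_{b_i}$. Let $P_b$ be the law of the equal-weight bag on the $4M\le n$ points $(i-1+\xi^i_l)e/M$, where $e$ is the first coordinate vector.

We claim that for each $\omega\in\mathcal Y_D$, the map $b\mapsto\int\phi_\omega\,dP_b$ is a polynomial of degree at most $3D$. By continuity, it suffices to treat a dense set of $\omega$. We may thus assume that the weights are positive, that the partial sum condition holds, and that Lemma 4 applies to the $w_j$ and the line $\mathbb Re$. The first assertion of that lemma makes the pair generic almost surely.

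Fix a term of (12), and fix the positions in the at most $D-1$ blocks that meet $J$. This fixes $j(\cdot)$. By Lemma 4, the intervals of at most $2D-2$ blocks contain a breakpoint in their interior. Every remaining block is sent to a single node. It adds a fixed amount to one total, and its exponential factor has the same mean under $\pi_+$ and $\pi_-$. The mean of the term is thus an integral of functions that each depend on at most $3D-3$ coordinates of $b$. This proves the claim.

Polynomials of degree at most $3D$ on $\{\pm1\}^M$ form a space of dimension at most $(40\mathrm e)^{3D}<\mathrm e^{15D}$. A greedy choice and Hoeffding's inequality give a set $\mathcal C\subset\{\pm1\}^M$ with pairwise Hamming distances at least $M/4$ and $|\mathcal C|\ge\mathrm e^{M/8}=\mathrm e^{15D}$. So a nontrivial combination of the $P_b$, $b\in\mathcal C$, is an annihilator.

Monotone matching is optimal on a line. The EMD between two of our bags is therefore $(4M^2)^{-1}\sum_{i,l}|\xi^i_l-\tilde\xi^i_l|$, and $H=(h(\xi^i))_{i\le M}$ is $O(M)$-Lipschitz. Lemma 5 with $\delta=1/4$ proves part (a). ∎

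### B.3 Edge-Weighted Graphs

Let $M=\lceil CD\log D\rceil$, with $C$ large in terms of $d$, and suppose that $n\ge2M$. Choose $2M$ sites $x_i^\pm\in Q$ at mutual distances at least $\varrho=\Omega_d(M^{-1/d})$. For $y\in[-1,1]^M$ put

$$
\mu_y=\frac1{2M}\sum_i\big((1+y_i)\delta_{x_i^+}+(1-y_i)\delta_{x_i^-}\big).
$$

Then $W(\mu_y,\mu_{y'})\ge\frac\varrho2\|y-y'\|$, so $H(\mu_y)=y$ is $(2/\varrho)$-Lipschitz.

**The measures.** Let $\delta=1/100$, and let $\mathcal C$ be a maximal $2\delta$-separated subset of $[-\frac12,\frac12]^M$. A ball of radius $2\delta$ has volume at most $(4\mathrm e\delta)^M$, so $|\mathcal C|\ge8^M$.

For $|c|\le\frac12$, let $g_c$ be the Fejér kernel of period 2 and degree $q$, centered at $c$ and normalized to a probability density on $[-1,1]$. Choose an absolute constant $q$ such that $\int|y-c|\,g_c(y)\,dy\le\delta/2$ for all such $c$. Termwise integration gives the Fourier transform

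$$
\hat g_c(\xi)=p_c(\xi)\,\frac{\sin\xi}{\prod_{|l|\le q}(\xi-\pi l)},
$$

where $p_c$ is a polynomial of degree at most $2q$ and the fraction is entire.

Let $P_b$ be the law of $\mu_y$ when $y$ has density $\prod_ig_{b_i}(y_i)$. In the coordinates $y$, the Fourier transform of $\sum_ba_bP_b$ vanishes wherever

$$
\sum_{b\in\mathcal C}a_b\prod_ip_{b_i}(\xi_i)=0. \tag{13}
$$

**The required frequencies.** For a dense set of $\omega$, the pair $(\mu_y,\omega)$ is generic for almost every $y$. Indeed, the cycle condition excludes a null set of $w$. A partial sum of site weights is either nonconstant in $y$ or a multiple of $1/M$, and we can choose the proper nonempty partial sums of $s$ to avoid these multiples.

Each term of (12) depends on $y$ only through the linear forms $\langle\xi,y\rangle$ with $\xi_i=\varphi(x_i^+)-\varphi(x_i^-)$. Here $\varphi$ is arbitrary on the sites in $J$, and on the other sites

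$$
\varphi(x)=\zeta_0|x-w_{j(x)}|+\zeta_{j(x)},\qquad\zeta\in\mathbb R^{D+1}.
$$

These $\xi$ form a linear subspace. If (13) holds on it, then the projection of $\sum_ba_bP_b$ onto this subspace is zero, and the term integrates to zero.

**Counting equations.** There are at most $(2M+1)^D$ sets $J$. The map $j(\cdot)$ on the sites is determined by $O(MD^2)$ signs of the form $\operatorname{sgn}(\sqrt A-\sqrt B-c)$, where $A$ and $B$ are squared distances and $c$ is a difference of potentials. Each such sign is determined by the signs of $c$, $A-B\pm c^2$ and $(A-B-c^2)^2-4c^2B$. These are polynomials of degree at most 4 in the $D(d+1)$ variables $(w,\psi)$.

Any $S\ge v\ge2$ polynomials of degree at most $\Delta$ in $v$ variables have at most $(50\Delta S/v)^v$ sign patterns [15, Theorem 6.2.1]. So there are $M^{O(Dd)}$ pairs $(J,j(\cdot))$, over all $\omega$.

Fix such a pair and substitute the expression for $\xi$ into (13). Replace each squared distance by its polynomial in $w$. The result is a combination of at most $4^M$ square-free products of distances. Their coefficients are polynomials of degree at most $4qM$ in the at most $D(d+2)$ variables $w$, $\zeta$ and $\varphi|_J$.

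Requiring all these polynomials to vanish, for all pairs, imposes $4^MM^{O(Dd)}$ real linear equations on $(a_b)$. For large $C$ this is fewer than $8^M$, so there is a nonzero solution. The resulting measure kills a dense set of features, and hence every $\phi_\omega$ with $\omega\in\mathcal Y_D$.

Lemma 5 gives $\operatorname{Err}(\mathcal Y_n)\ge\delta\varrho/4$, which proves part (b). ∎
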